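# MR. JONES AND LINDLEY'S CHALLENGE: UNLESS NP = RP, NO PRIOR WITH SINGLY EXPONENTIAL ODDS CAN BE FEASIBLY CONDITIONED ON 2-CNF EVIDENCE.

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider an agent who bets on $n$ Boolean variables after learning a conjunction of two-literal clauses. The transferable belief model (TBM) does this in polynomial time when its focal propositions are listed in the same form. We prove that, unless NP = RP, no prior giving every world probability at least $2^{-\mathrm{poly}(n)}$ allows posterior probabilities to be estimated within $1/12$ in polynomial time. Under the same hypothesis, every agent whose odds are monotone, positive and computable as fractions in polynomial time must answer infinitely many versions of the "Mr. Jones" problem almost as Dempster's rule does, or almost as the geometric rule does. For subadditive odds only the first answer, that of the TBM, remains. We also determine which Boolean constraint languages separate the two models in this way. For arbitrary evidence accessed through consistency questions, we prove an unconditional lower bound for all priors short of doubly exponential odds.

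**Keywords:** Belief Function, Transferable Belief Model, Bayesian Conditioning, Computational Complexity.

## 1. Introduction.

1\) The purpose of this paper is to give a computational reason for the behavior that separates the transferable belief model of Smets and Kennes (1994) from the Bayesian model.

Those authors isolate that behavior in one example. A fair die decides whether Mr. Jones is killed by Mary or by a man, and nothing is known about the choice between the two men, Peter and Paul. When one of the men is cleared, the TBM keeps the odds on male versus female at 1 to 1, whichever man it is. A Bayesian cannot do so, because he has already divided the men's share between them.

Smets and Kennes leave the choice between the two answers to personal judgment. They offer the example in reply to Lindley (1987), who had maintained that whatever belief functions can do, probability can do better. But a difference between two models is not yet an advantage for either. A full reply requires something that the TBM achieves and that the Bayesian cannot recover by choosing another reasonable prior.

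2\) **The results.** We show that betting in polynomial time is such a thing. The evidence consists of clauses with at most two literals, so deduction from it is easy. Assuming NP ≠ RP, we prove the following.

- An agent whose odds are monotone, positive on consistent propositions, and computable as fractions in polynomial time meets infinitely many Mr. Jones cases where either alibi leaves the odds almost unchanged, or where either alibi almost annihilates them. If the odds are subadditive, the first behavior is forced (Theorem 3.1).
- For *every* prior that gives each world probability at least $2^{-\mathrm{poly}(n)}$, posteriors cannot be estimated within $1/12$ in polynomial time (Theorem 4.1). The prior need not be symmetric, factorized or even computable.
- Among finite Boolean constraint languages that contain the literals, the TBM with listed focal propositions is feasible in four cases. Some such prior is feasible in exactly three of them (Theorem 6.1).

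One further result needs no complexity hypothesis. If the evidence is arbitrary and is reached only through consistency questions, a Bayesian who asks polynomially many questions needs doubly exponential prior odds (Theorem 5.1).

3\) **Earlier work.** Bayesian inference is known to be hard when the probabilistic model is part of the input (Cooper 1990, Dagum and Luby 1993; see Liu 2026 for recent results, and Paris 1994 for inference from linear constraints). The closest result is that of Roth (1996), who proved that approximation is hard for two-literal clauses under the *uniform* prior. A subjectivist can answer these theorems by adopting a more convenient prior. For Horn clauses this answer succeeds (§6). Here the Bayesian chooses the prior first, and the hard evidence is found afterwards.

Theorems that cover a whole class of rational methods exist for truthful mechanisms (Papadimitriou et al. 2008) and for expected utility maximization (Camara 2022). Camara also argues that tractability can justify a departure from the rationality axioms. His results concern utility functions, whereas ours concern beliefs.

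We use the hardness of approximating independent sets, due to Khot, Minzer and Safra and their coauthors. Replacing each element of a hard instance by a large gadget is a classical device in approximate counting (Jerrum et al. 1986, Roth 1996). The new step is Lemma 1, which makes the reduction work for an unknown and arbitrarily uneven weighting.

4\) **Summary of content.** In §2 we describe the evidence and the cost of the TBM. In §3 we analyse the Mr. Jones problem with many suspects. In §4 we turn to the Bayesian, in §5 to extreme priors, and in §6 to other languages. In §7 we discuss the limits of the argument. The proofs are in the appendices.

## 2. Evidence whose logic is easy.

### 2.1. Simple propositions.

Let $\Omega_n=\{0,1\}^n$ be the set of **worlds**, with variables $x_1,\dots,x_n$. Propositions are identified with subsets of $\Omega_n$. A **literal** is a proposition $x_p=0$ or $x_p=1$. A **term** is a conjunction of literals, and a **clause** is a disjunction of literals.

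A proposition is **simple** (2-CNF) if it is given as a conjunction of clauses with at most two literals each. It is **almost simple** if one clause of any length is allowed in addition. Consistency of a simple proposition can be decided in linear time (Aspvall et al. 1979). For an almost simple one, try each literal of the long clause in turn.

A **split** of an almost simple proposition $M$ is a partition of $M$ into two non-empty almost simple propositions $M_1,M_2$.

The agent is called You. Algorithms receive $n$ in unary, and logarithms are to base 2. The hypothesis **NP ≠ RP** says that no randomized polynomial time algorithm rejects all unsatisfiable formulas while accepting each satisfiable one with probability at least a positive constant.

### 2.2. The cost of the TBM.

A basic belief assignment gives non-negative masses $m(F)$, with sum 1, to non-empty propositions. Those with positive mass are called focal. The plausibility of $E$ is
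$$\mathrm{pl}(E)=\sum_{F\cap E\ne\emptyset}m(F).$$
When You learn $E$, Dempster's rule moves each mass from $F$ to $F\cap E$, discards what falls on $\emptyset$, and normalizes.

A **betting frame** is a partition $C_1,\dots,C_r$ of $\Omega_n$. To bet, You share each mass equally among the cells that its focal proposition meets. If $\nu(F)$ is the number of cells that meet $F\cap E$, the **pignistic probability** of $C_j$ after learning $E$ is
$$\mathrm{BetP}_E(C_j)=\frac1{\mathrm{pl}(E)}\sum_{F\cap E\cap C_j\neq\emptyset}\frac{m(F)}{\nu(F)}.\tag{2.1}$$

**Proposition 2.1:** Let $m$ be given as a list of simple focal propositions with rational masses. Let $E$ be simple with $\mathrm{pl}(E)>0$, and let the frame be given as a list of almost simple cells. Then (2.1) can be computed exactly in polynomial time. Every cell consistent with $E$ receives at least $m(\Omega_n)/r$.

**Proof:** Formula (2.1) needs one consistency test for each focal proposition and each cell. The bound comes from the summand $F=\Omega_n$. QED

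## 3. The murder of Mr. Jones, with many suspects.

### 3.1. The problem.

The die still decides between Mary and a man. There are now $2^n$ men, each described by $n$ binary attributes, so that the men are the elements of $\Omega_n$. Alibis clear whole groups, for instance all those who are both tall and left-handed.

When the alibis leave Mary and an almost simple set $E$ of men, You post odds of $w_n(E)$ to 1 on male versus female. These odds depend only on the set $E$. We omit the index $n$ when it is clear.

Each split $(M_1,M_2)$ of a proposition $M$ is a **Mr. Jones case**, with $M_1$ in the role of Peter and $M_2$ in that of Paul. Your answer to it is the pair of ratios
$$\big(w(M_1)/w(M),\; w(M_2)/w(M)\big).$$

### 3.2. Three solutions.

For a **Bayesian**, $w$ is a probability function on $\Omega_n$, and the two ratios add up to 1.

In the **TBM**, $w$ is a plausibility function. If nothing is known about the choice of the man, then $m(\Omega_n)=1$ and the answer is $(1,1)$.

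The **geometric rule** (Suppes and Zanotti 1977) discards every mass whose focal proposition is not contained in the evidence. In the original story either alibi then convicts Mary, and the answer is $(0,0)$.

### 3.3. The feasible solutions.

We now assume no model of belief, and require only the following.

**Assumption A1:** $w(\emptyset)=0$, $w(\Omega_n)=1$, and $w(E)\le w(E')$ whenever $E\subseteq E'$.

**Assumption A2:** $w(E)>0$ whenever $E\neq\emptyset$.

**Assumption A3:** A polynomial time algorithm computes $w_n(E)$, as a fraction of two integers written in binary, from $n$ and any almost simple formula for $E$.

By A1, clearing some men does not raise the odds on a male killer. By A2, You are not certain of Mary's guilt while some man remains. By A3, You can actually state Your odds.

**Theorem 3.1:** Assume NP ≠ RP and A1 to A3. Let $a,b>0$ and $\tau\ge0$ satisfy $a+b+\tau<1$, and put $t=\max(1,\lfloor\tau\log n\rfloor)$. Then for infinitely many $n$ at least one of the following holds.

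- **Transfer.** There are a non-empty term $M$ and $t$ variables not occurring in it such that each of the $2^t$ terms $M'$ obtained from $M$ by fixing these variables satisfies
$$w(M')\ge(1-n^{-a})\,w(M).$$
- **Collapse.** There is a split $(M_1,M_2)$ of an almost simple proposition $M$ such that
$$w(M_i)\le 2^{-n^b}\,w(M)\qquad\text{for } i=1,2.$$

**Proof:** given in appendix 2.

Under transfer, splitting $M$ on one of the $t$ variables gives a Mr. Jones case in which both ratios are within $n^{-a}$ of 1. The conclusion is in fact stronger. The men in $M$ fall into about $n^\tau$ groups, and clearing all the groups but one hardly moves Your odds, whichever group is left.

**Corollary 3.1:** Under the hypotheses of Theorem 3.1, suppose also that $w(M)\le w(M_1)+w(M_2)$ for every split. Then transfer holds for infinitely many $n$.

Indeed one of the two ratios is then at least $1/2$, which excludes collapse for $n\geq2$.

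The corollary applies when $w$ is the upper envelope of a set of probability functions and satisfies A2 and A3. Since $\sup_P P(M'\mid M)\ge w(M')/w(M)$, each of the $2^t$ cells then has upper conditional probability at least $1-n^{-a}$. Such a model must therefore contain states of almost total ignorance.

Neither alternative can be removed from the theorem. The plausibility function with $m(\Omega_n)=1$ never collapses. For the other direction, give each non-empty $E$ the weight $2^{-q}$, where $q$ is the number of literals implied by $E$. This satisfies A1 to A3 and shows no transfer for large $n$.

## 4. The Bayesian solution.

### 4.1. Moderate priors.

Theorem 3.1 excludes exact Bayesian odds. The Bayesian may reply that he needs only approximations, so we now drop A3.

A **prior** is any sequence of probability functions $P_n$ on $\Omega_n$. We call it **moderate** if there is a constant $c$ such that, for all large $n$,
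$$P_n(x)\ge 2^{-n^c}\qquad\text{for all }x\in\Omega_n.$$

This is a quantitative form of Lindley's (1985) own "Cromwell's rule", which forbids giving probability zero to a logical possibility. If a prior is not moderate, no polynomial number of independent witnesses of fixed reliability is always enough to reverse its preference between two worlds.

**Theorem 4.1:** Let $P$ be any moderate prior, and let $0<b<1$. Suppose one of the following tasks can be performed by a randomized polynomial time algorithm that succeeds with probability at least $2/3$ on every input.

(a) Given a non-empty simple $E$ and a variable $x_p$, estimate $P_n(x_p=1\mid E)$ within $1/12$.

(b) Given a non-empty simple $E$, estimate $P_n(E)$ within a factor $2^{n^b}$.

(c) Given a split $(M_1,M_2)$ of an almost simple $M$, name a part $M_i$ with $P_n(M_i\mid M)\ge2^{-n^b}$.

Then NP = RP.

**Proof:** given in appendix 2.

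Task (c) asks very little. You only have to avoid backing an alternative that Your own prior regards as practically impossible.

### 4.2. Betting frames and Dutch Books.

In the TBM the price of a proposition depends on the betting frame, and Smets and Kennes avoid Dutch Books by fixing the frame before any bet is accepted. One might prefer a single coherent price list, valid for all frames.

**Corollary 4.1:** Assume NP ≠ RP. Suppose a polynomial time algorithm gives every simple proposition $E$ a price $\pi_n(E)$, written as a binary fraction of two integers, with $\pi_n(\emptyset)=0$, $\pi_n(\Omega_n)=1$ and $\pi_n(E)>0$ for $E\ne\emptyset$. Then for infinitely many $n$ there are $E$ and $p$ such that
$$\pi_n(E)\ne\pi_n(E\wedge x_p=0)+\pi_n(E\wedge x_p=1).$$
Hence there is a Dutch Book made of three bets.

**Proof:** Otherwise, for all large $n$, splitting on each variable in turn shows that $\pi_n$ agrees with a probability function. The price of a world is positive and has polynomially many digits, so this prior is moderate. The algorithm then performs task (b). QED

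So a feasible agent who respects Cromwell's rule cannot post one coherent list. Proposition 2.1 shows that he can still be coherent on each frame.

## 5. Extreme priors.

1\) Some bound on the prior odds is necessary in Theorem 4.1. Let $\mathrm{val}(x)$ be the integer whose binary digits are $x$, and take $P_n(x)$ proportional to $13^{-\mathrm{val}(x)}$. Given any $E$, the first world of $E$ has posterior probability at least $12/13$, and $n$ consistency tests find it. So task (a) is easy. This Bayesian is always nearly sure of one world, and his prior odds reach $13^{2^n-1}$.

2\) For an agent who uses the evidence only through deduction, we can show that odds of doubly exponential size are the only way out. Let $E$ now be an arbitrary non-empty proposition. A **consistency question** asks whether a given term meets $E$. You know Your prior completely and have unlimited computing time, but You learn about $E$ only through such questions.

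**Theorem 5.1:** Let $n$ be sufficiently large, $N=\lfloor(n/400)^{1/6}\rfloor$ and $B=(3/2)^N$. Let $P$ be a probability function on $\Omega_n$ with $P(x)\ge2^{-B}$ for all $x$. Suppose a randomized procedure, for every non-empty $E$ and every $p$, estimates $P(x_p=1\mid E)$ within $1/12$ with probability at least $2/3$. Then it asks more than $B$ consistency questions in the worst case.

**Proof:** given in appendix 3.

Starting from total ignorance, the TBM prices the same bet with two questions.

## 6. Other languages for the evidence.

Let $\Gamma$ be a finite set of Boolean relations that includes the unary relations $\{0\}$ and $\{1\}$. A **$\Gamma$-formula** is a conjunction of relations of $\Gamma$ applied to variables, with repetitions allowed.

The language $\Gamma$ is called **Horn**, **dual Horn**, **affine** or **bijunctive** if all its relations are closed under coordinatewise $x\wedge y$, $x\vee y$, $x\oplus y\oplus z$ or ternary majority, respectively. Two-literal clauses are bijunctive. By Schaefer's theorem (1978), consistency of $\Gamma$-formulas is decidable in polynomial time in these four cases and is NP-complete otherwise.

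**Theorem 6.1:** Assume NP ≠ RP, and let $\Gamma$ be as above.

(i) Let the listed focal propositions and the evidence be $\Gamma$-formulas. The pignistic probabilities (2.1) on the frames $\{x_p=0,\ x_p=1\}$ are computable in polynomial time iff $\Gamma$ is Horn, dual Horn, affine or bijunctive.

(ii) There is a moderate prior for which task (a), with $\Gamma$-formulas as evidence, can be performed in randomized polynomial time iff $\Gamma$ is Horn, dual Horn or affine.

**Proof:** given in appendix 4.

In this setting the TBM is feasible exactly where deduction is feasible. Moderate Bayesians fall short exactly on the languages that are bijunctive and of none of the other three types.

## 7. Conclusions.

1\) In the Mr. Jones example the Bayesian must divide the men's share before knowing who will be cleared. With two men this costs nothing. With $2^n$ men, and unless NP = RP, every moderate way of dividing it makes conditioning infeasible. A feasible agent with monotone, positive and subadditive odds must sometimes keep a share almost whole and pass it to whoever remains. This is the transfer after which the TBM is named, and it gives a precise reply to Lindley's challenge.

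2\) The argument has limits. It is asymptotic and concerns the worst case, so it does not dictate the odds in the story with three suspects. It does not single out belief functions among the models that can express ignorance. It does not make every use of the TBM easy, since combining many belief functions is #P-complete (Orponen 1990). Nor does it answer the objections based on sequential Dutch Books (Snow 1998).

3\) One quantitative question is left open. For simple evidence, Theorem 4.1 excludes odds of size $2^{\mathrm{poly}(n)}$, while odds of size $2^{2^{O(n)}}$ suffice. Theorem 5.1 shows that doubly exponential odds are needed for evidence reached through consistency questions. We do not know whether they are needed for simple evidence given explicitly.

## Appendix 1. Three lemmas.

We use the following published result.

**Gap theorem** (Khot, Minzer and Safra 2017, 2023; Dinur et al. 2018). For every $\varepsilon>0$ there is a polynomial time map from propositional formulas to graphs with the following properties. If the formula is satisfiable, some independent set contains at least a fraction $1-1/\sqrt2-\varepsilon$ of the vertices. Otherwise no independent set contains more than a fraction $\varepsilon$.

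For $\varepsilon\le1/200$ the first fraction exceeds $2/7$, which is all we need. A recent preprint (OpenAI 2026) obtains $1/3$.

Write $[k]=\{1,\dots,k\}$. A **scale** is a real function $Y$ on the subsets of $[k]$ such that
$$Y(A\cup\{i\})\ge Y(A)+1\qquad\text{whenever } i\notin A.$$
For disjoint $A$ and $S$, put $Y(S\mid A)=Y(A\cup S)-Y(A)$. Thus $Y(S\mid A)\ge|S|$.

Let $A,D\subseteq[k]$ be disjoint, and let $\mathcal F$ be a non-empty family of subsets of $D$ that is closed under taking subsets. A member $I$ of $\mathcal F$ is **nearly best** if
$$Y(I\mid A)\ge Y(J\mid A)-0.28\,|D|\qquad\text{for all }J\in\mathcal F.$$

**Lemma 1:** For every positive integer $C$ there is a randomized polynomial time algorithm of the following kind. Given a formula, it computes a polynomially bounded integer $k$, which can be made larger than any prescribed constant. It then calls a routine on triples $(A,D,H)$, where $A,D\subseteq[k]$ are disjoint and $H$ is a graph on $D$.

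- It never accepts an unsatisfiable formula, whatever the routine returns.
- Suppose there is a scale $Y$ with $Y([k]\mid\emptyset)\le k^C$ for which the routine always returns a nearly best independent set of $H$. Then it accepts a satisfiable formula with probability at least $1/2$.

**Proof:** The idea is that a small independent set can compete with a large one only by having a large gain in $Y$. Many small sets can then be collected, and their gains add up. Repeating this at successive sizes would exceed the range of $Y$.

Put $\rho=49^C$, $T=2800\rho$ and $\varepsilon=1/T$. Let $G$ be the graph given by the gap theorem, and let $v$ be its number of vertices. By taking disjoint copies we may suppose $v$ larger than any prescribed constant.

Put $s_j=2v\cdot7^j$. Let $h$ be the least integer with $7^h\ge2v$, and let $k=s_h$. Then $k\le28v^2$ and $k\le49^h$.

Let $G_j$ be obtained from $G$ by replacing each vertex by $7^j$ non-adjacent copies, and each edge by all the edges between the corresponding copies. It has $s_j/2$ vertices. Its largest independent set has the same relative size as that of $G$.

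We define a procedure $\mathrm{Search}(j,A,S)$ for disjoint $A,S\subseteq[k]$ with $|S|=s_j$. If $j=0$ it does nothing. Otherwise it performs $T$ rounds of the following steps, the variable $A$ being local to each call.

1. Let $D$ consist of the first $s_j/2$ elements of $S\setminus A$.
2. Draw uniformly a set $S'\subseteq D$ of size $s_{j-1}$, and run $\mathrm{Search}(j-1,A,S')$.
3. Copy $G_j$ onto $D$ by a uniformly random bijection, obtaining $H$. Call the routine on $(A,D,H)$, and let $I$ be its answer.
4. If $I$ is not an independent set of $H$, stop the whole algorithm and reject. If $|I|>\varepsilon|D|$, stop the whole algorithm and accept. Otherwise replace $A$ by $A\cup I$.

The rounds add at most $T\varepsilon s_j/2=s_j/2$ elements to $A$, so step 1 is always possible.

The algorithm runs $\mathrm{Search}(h,\emptyset,[k])$ and rejects if it has not accepted. It never evaluates $Y$. It makes at most $2T^h\le2(14v)^{\log_7T}$ calls to the routine, a polynomial number. If the formula is unsatisfiable, no $H$ has an independent set larger than $\varepsilon|D|$, so the algorithm does not accept.

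Now let the formula be satisfiable, and let the routine behave as stated. We prove the following claim by induction on $j$.

*If $Y(S\mid A)<\rho^js_j$, then $\mathrm{Search}(j,A,S)$ accepts with probability at least $1/2$.*

For $j=0$ the hypothesis cannot hold, because $Y(S\mid A)\ge s_0$.

Let $j\ge1$ and put $u=\rho^{j-1}s_{j-1}$. Call a round *successful* if the algorithm accepts during it, or if it raises $Y(A)$ by at least $u/50$. We show that each round, given everything that precedes it, is successful with probability at least $1/4$. There are two cases.

Suppose at least half of the sets $S'\subseteq D$ of size $s_{j-1}$ satisfy $Y(S'\mid A)<u$. By induction, step 2 accepts with probability at least $1/4$.

Suppose instead that more than half of them satisfy $Y(S'\mid A)\ge u$. Fix an independent set of $G_j$ of size $\frac27|D|=s_{j-1}$. If step 3 is reached, the image $J$ of this set is a uniformly random subset of $D$ of that size. So $Y(J\mid A)\ge u$ with probability more than $1/2$. In that event
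$$Y(I\mid A)\ge u-0.28\,|D|=u-0.98\,s_{j-1}\ge u/50,$$
and the round is successful.

Over all the rounds, $Y(A)$ never decreases, and it rises by less than $\rho^js_j=7\rho u$. So fewer than $350\rho$ rounds raise it by $u/50$ or more. At most one round accepts. Hence there are at most $350\rho$ successful rounds.

Let $q$ be the probability that the call does not accept. Each of the $T$ rounds is begun with probability at least $q$, so the expected number of successful rounds is at least $Tq/4$. Therefore $q\le1400\rho/T=1/2$, which proves the claim.

Finally $Y([k]\mid\emptyset)\le k^C\le\rho^h<\rho^hs_h$, so the claim applies to the initial call. QED

**Blocks.** In the next two lemmas, $w$ is either a function satisfying A1 and A2 or a strictly positive probability function. In the first case, $\mathcal F$ is always the family of independent sets of a graph.

Choose $k$ disjoint blocks of $L$ variables each, indexed by $[k]$. Some variables may lie in no block. Choose a world $z$. Let $\mathrm{dev}(x)\subseteq[k]$ be the set of blocks in which the world $x$ differs from $z$. Define
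$$Z(A)=\{x:\mathrm{dev}(x)\subseteq A\},\qquad E(\mathcal F)=\bigcup_{J\in\mathcal F}Z(A\cup J).$$
Each $Z(A)$ is a non-empty term.

If $\mathcal F$ is the family of independent sets of $H$, then $E(\mathcal F)$ is simple. It is the conjunction of $Z(A\cup D)$ with the clauses $(x_p=z_p)\vee(x_q=z_q)$, for all $p$ and $q$ in blocks that are adjacent in $H$.

For a number $g>0$, put
$$Y(A)=\frac1g\log w(Z(A)).\tag{A.1}$$

A **selector with loss $\lambda$** receives a non-empty proposition $E$ and literals $\ell_1,\dots,\ell_L$ on distinct variables. It returns one of the $L+1$ propositions
$$E\wedge\ell_1,\quad\dots,\quad E\wedge\ell_L,\quad E\wedge\neg\ell_1\wedge\dots\wedge\neg\ell_L,$$
and the one it returns has weight at least $2^{-\lambda}w(E)$.

**Lemma 2:** Suppose (A.1) is a scale. Then $|D|$ calls to a selector with loss at most $0.28g$ produce a nearly best member of $\mathcal F$. Each call is made on a conjunction of $E(\mathcal F)$ with literals.

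**Proof:** Start from $E=E(\mathcal F)$. For each block of $D$ in turn, call the selector with the literals $x_p\ne z_p$ of that block, and replace $E$ by the result. Let $I$ be the set of blocks for which one of the first $L$ propositions was returned.

The final $E$ has weight at least $2^{-0.28g|D|}w(E(\mathcal F))>0$, so it is not empty. Each of its worlds lies in $E(\mathcal F)$ and satisfies $\mathrm{dev}(x)\cap D=I$. Hence $I\in\mathcal F$ and $E\subseteq Z(A\cup I)$. For every $J\in\mathcal F$, monotonicity gives
$$w(Z(A\cup I))\ge w(E)\ge2^{-0.28g|D|}\,w(E(\mathcal F))\ge2^{-0.28g|D|}\,w(Z(A\cup J)).$$
Take logarithms and divide by $g$. QED

**Lemma 3:** Draw $z$ uniformly from $\Omega_n$.

(i) Let $w$ be a strictly positive probability function, $L>2k$ and $g=L-2k$. Then (A.1) is a scale with probability at least $1/2$.

(ii) Let $w$ satisfy A1 and A2, and suppose that transfer, as defined in Theorem 3.1, fails at $n$. Let $L\ge t$, $\mu=\lfloor L/t\rfloor2^{-t}$ and $g=n^{-a}\mu/2$. Then (A.1) is a scale with probability at least $1-k2^ke^{-\mu/8}$.

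**Proof:** There are at most $k2^k$ pairs $(A,i)$ with $i\notin A$. Fix one of them, and fix $z$ outside block $i$. This determines the term $M=Z(A\cup\{i\})$. The term $Z(A)$ is obtained from $M$ by giving uniformly random values to the variables of block $i$. We bound the probability that $w(Z(A))>2^{-g}w(M)$.

(i) The $2^L$ possible ratios $w(Z(A))/w(M)$ add up to 1, so at most $2^g$ of them exceed $2^{-g}$. The probability is thus at most $2^{g-L}=2^{-2k}$. Summing over the pairs gives at most $k2^{-k}\le1/2$.

(ii) Fix the variables of the block in $\lfloor L/t\rfloor$ successive groups of $t$, and then fix those that remain. Since transfer fails, at each group we can designate one assignment that multiplies the weight of the current term by less than $1-n^{-a}$. Given the earlier groups, $z$ takes the designated assignment with probability $2^{-t}$.

The number $X$ of groups where this happens is therefore binomial with mean $\mu$. By Chernoff's bound, $X\ge\mu/2$ except with probability at most $e^{-\mu/8}$. No step increases the weight, so when $X\ge\mu/2$ we have
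$$w(Z(A))/w(M)\le(1-n^{-a})^{\mu/2}\le2^{-g}.$$
Sum over the pairs. QED

## Appendix 2. Proofs of Theorems 3.1 and 4.1.

**Selection by halving.** Suppose that, for every split of an almost simple $M$, we can name a part of weight at least $2^{-n^b}w(M)$. We construct a selector for simple $E$.

Let $K=\ell_1\vee\dots\vee\ell_L$. First choose between $E\wedge\neg K$ and $E\wedge K$. If the former is chosen, return it.

Otherwise the current proposition has the form $E'\wedge K'$, where $E'\subseteq E$ is simple and $K'$ is a subclause of $K$. As long as $K'$ has more than one literal, divide it into two halves $K_1$ and $K_2$, and choose between
$$E'\wedge K_1\qquad\text{and}\qquad(E'\wedge\neg K_1)\wedge K_2.$$
At any step, if one of the two parts is empty, take the other at no loss.

After at most $2+\log n$ choices in all, we reach a subset of some $E\wedge\ell_j$, and we return $E\wedge\ell_j$. By monotonicity, the loss is at most $n^b(2+\log n)$.

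**Proof of Theorem 3.1:** Suppose that neither transfer nor collapse holds for any sufficiently large $n$. We show that NP = RP.

Choose an integer $d$ with $2/d<1-a-b-\tau$. For each $k$, put $n=k^d$ and $L=k^{d-1}=n^{1-1/d}$. Take $\mu$ and $g$ as in Lemma 3(ii). Since $2^t\le2n^\tau$,
$$\mu\ge\frac{n^{1-1/d-\tau}}{O(\log n)},\qquad g\ge\frac{n^{1-1/d-\tau-a}}{O(\log n)}.$$
By the choice of $d$, we have $\mu/k\to\infty$. So for large $k$, a random $z$ makes (A.1) a scale with probability at least $1/2$. Also $g\ge1$ and $n^b(2+\log n)\le0.28g$ for large $k$.

Since collapse fails, the heavier part of any split of $M$ has weight greater than $2^{-n^b}w(M)$. By A3 we can find that part. Halving therefore gives a polynomial time selector with loss at most $0.28g$. Lemma 2 turns it into the routine required by Lemma 1.

By A2 and A3, the weight of a single world is a positive fraction with polynomially many digits. So it is at least $2^{-n^c}$ for some fixed integer $c$ and all large $n$. Hence
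$$Y([k]\mid\emptyset)\le n^c/g\le k^{cd}.$$

Run the algorithm of Lemma 1 with $C=cd$, drawing $z$ once, as soon as $k$ is known. It runs in polynomial time and never accepts an unsatisfiable formula. It accepts a satisfiable one with probability at least $1/4$. Thus NP = RP. QED

**Proof of Theorem 4.1:** Take $w=P_n$. Suppose first that the algorithm for the task never errs. Each task then provides a selector.

(a) For $j=1,2,\dots,L$, estimate $P_n(\ell_j\mid E\wedge\neg\ell_1\wedge\dots\wedge\neg\ell_{j-1})$. Stop at the first estimate that is at least $\frac1{12}+\frac1{200}$, and return $E\wedge\ell_j$. If there is none, return $E\wedge\neg\ell_1\wedge\dots\wedge\neg\ell_L$.

When we pass over a literal, its negation has conditional probability greater than
$$1-\tfrac16-\tfrac1{200}>0.8283>2^{-0.272}.$$
When we stop at a literal, it has conditional probability at least $1/200>2^{-8}$. So the loss is at most $0.272L+8$.

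(b) Estimate the probability of each non-empty candidate, and return the candidate with the largest estimate. The $L+1$ candidates cover $E$, so the loss is at most $2n^b+\log(L+1)$.

(c) Use halving. The loss is at most $n^b(2+\log n)$.

Choose an integer $d\ge3$ with $1-1/d>b$. Put $n=k^d$, $L=k^{d-1}$ and $g=L-2k$. Then $g/L\to1$, and in all three cases the loss is at most $0.28g$ for large $k$.

By Lemma 3(i), a random $z$ gives a scale with probability at least $1/2$. Since the prior is moderate, with a constant $c$ that we may take to be an integer, $Y([k]\mid\emptyset)\le k^{cd}$. By Lemmas 1 and 2, satisfiable formulas are accepted with probability at least $1/4$.

If the algorithm for the task may err, repeat each call and take the median answer, or the majority in case (c). Stop any call that exceeds its time bound. Logarithmically many repetitions make the probability of any wrong answer in the whole run at most $1/8$. Satisfiable formulas are then accepted with probability at least $1/8$. Unsatisfiable ones are still never accepted. QED

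## Appendix 3. Proof of Theorem 5.1.

Put $k=2N^3$, $L=100k$ and $g=L-2k=98k$. Then $kL=400N^6\le n$. By Lemma 3(i), we can fix $z$ so that (A.1), with $w=P$, is a scale. The selector (a) of appendix 2 has loss at most $27.2k+8$. This is at most $0.28g=27.44k$ when $N\ge3$.

For $N\le j\le2N$, let $R_j$ be the least value of $Y(D\mid A)$ over all disjoint $A,D\subseteq[k]$ with $|D|=jN^2$. Then
$$R_j\ge jN^2\ge1\qquad\text{and}\qquad R_{2N}\le B/g<(3/2)^N.$$
So there is a $j$ with $N<j\le2N$ such that
$$R_j<\tfrac32R_{j-1}.\tag{A.2}$$
Fix $A$ and $D$ attaining $R_j$.

Call a subset of $D$ *large* if it has more than $N^2$ elements. Let $\mathcal F_0$ consist of the subsets of $D$ that are not large. For $J\subseteq D$ of size $(j-1)N^2$, let $\mathcal F_J$ consist of $\mathcal F_0$ together with all the subsets of $J$.

*Every nearly best member $I$ of $\mathcal F_J$ is a large subset of $J$.* Indeed, since $j\ge3$, we have $0.28jN^2\le(j-1)N^2/2\le R_{j-1}/2$. Therefore
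$$Y(I\mid A)\ge Y(J\mid A)-0.28jN^2\ge R_{j-1}/2.$$
If $I$ were not large, $D\setminus I$ would have at least $(j-1)N^2$ elements. We would get
$$R_j=Y(I\mid A)+Y(D\setminus I\mid A\cup I)\ge\tfrac32R_{j-1},$$
contrary to (A.2).

It remains to show that a large subset of $J$ is hard to find. This is a standard hidden set argument (compare Svitkina and Fleischer 2011).

Suppose the procedure asks at most $B$ questions. Lemma 2, with selector (a), needs at most $n$ estimates. A consistency question about a conjunction of $E(\mathcal F_J)$ with literals is also a consistency question about $E(\mathcal F_J)$. Repeat each estimate $O(\log n)$ times and take the median. We obtain a strategy that asks at most $Q=O(Bn\log n)$ questions and, for every $J$, outputs a large subset of $J$ with probability at least $1/2$. By averaging, we can fix its random choices so that it succeeds for at least half of the sets $J$.

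For a non-empty term $M$, let $x^M$ be the world of $M$ that agrees with $z$ on all the variables that $M$ leaves free. Then $\mathrm{dev}(x^M)\subseteq\mathrm{dev}(x)$ for all $x\in M$. So $M$ meets $E(\mathcal F)$ iff $x^M\in E(\mathcal F)$. Consequently the answers for $\mathcal F_J$ and $\mathcal F_0$ differ only if $\mathrm{dev}(x^M)\cap D$ is a large subset of $J$.

Run the strategy with the answers for $\mathcal F_0$. List the sets $\mathrm{dev}(x^M)\cap D$ for its questions, together with its output. This list has at most $Q+1$ members and does not depend on $J$. If it contains no large subset of $J$, then the run on $\mathcal F_J$ is the same run, and it fails.

A fixed large set is contained in a uniformly random $J$ with probability at most $(1-1/j)^{N^2}\le e^{-N/2}$. Hence
$$\tfrac12\le(Q+1)\,e^{-N/2}.$$
Since $e^{1/2}>3/2$, this is false for large $n$. QED

## Appendix 4. Proof of Theorem 6.1.

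1\) In Schaefer's four cases, the consistency tests needed in (2.1) take polynomial time.

Outside these cases, an algorithm as in (i) or (ii) would find a world in any consistent $\Gamma$-formula. Fix the variables in turn, always taking a value whose computed probability is at least $1/2$. In (i) use $m(\Omega_n)=1$, and in (ii) reduce the error by repetition. The chosen value is consistent with the evidence so far. The final world can be checked, so Schaefer's theorem would give NP = RP. This proves (i), and it proves (ii) outside the four cases.

2\) If $\Gamma$ is affine, take the uniform prior. A consistent formula defines an affine subspace. So each posterior in task (a) is $0$, $1/2$ or $1$, and two consistency tests determine it.

If $\Gamma$ is Horn, take $P_n(x)$ proportional to $(12n)^{-(x_1+\dots+x_n)}$. This prior is moderate. A consistent $E$ has a coordinatewise least world $y$, which $n$ consistency tests find. Every world of $E$ lies above $y$, so
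$$P_n(y\mid E)\ge\Big(1+\frac1{12n}\Big)^{-n}\ge e^{-1/12}>\frac{11}{12}.$$
Thus $y_p$ is a valid estimate. The dual Horn case is symmetric.

3\) Finally, let $\Gamma$ be bijunctive but not Horn, dual Horn or affine. We must express two-literal clauses using only auxiliary variables whose values are determined. The construction is the indicator formula of Jeavons et al. (1997), and it yields the weak base of this case (Lagerkvist 2014). We give the details.

Consider the operations under which all the relations of $\Gamma$ are closed. They include the projections and are closed under composition. They satisfy $f(u,\dots,u)=u$, because $\Gamma$ contains $\{0\}$ and $\{1\}$. Since $\wedge$ and $\vee$ are excluded, the binary ones are projections.

So for a ternary operation $f$ of this kind, each of
$$f(v,u,u),\qquad f(u,v,u),\qquad f(u,u,v)$$
is identically $u$ or identically $v$. These three choices determine $f$.

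- If none is $v$, then $f$ is the majority.
- If exactly one is $v$, then $f$ is a projection.
- If all three are $v$, then $f=x\oplus y\oplus z$, which is excluded.
- If exactly two are $v$, we may permute the arguments so that they are the first and the third. Then $f\big(x,\mathrm{maj}(x,y,z),f(y,x,z)\big)=x\oplus y\oplus z$, as one checks on the three patterns above. This is also excluded.

Introduce eight variables $y_\alpha$, $\alpha\in\{0,1\}^3$, for the values of $f$. Closure under $f$ is expressed by a $\Gamma$-formula in these variables, with one constraint for each relation and each triple of its tuples. The solutions of this formula are exactly the three projections and the majority. Substitute
$$y_{000}=y_{001}=c_0,\qquad y_{111}=y_{110}=c_1,$$
$$y_{100}=u,\qquad y_{011}=u',\qquad y_{010}=v,\qquad y_{101}=v',$$
and add the constraints $c_0=0$ and $c_1=1$. This removes only the third projection. The resulting $\Gamma$-formula $\Psi(u,u',v,v')$ says that $c_0=0$, $c_1=1$, $u'=\neg u$, $v'=\neg v$ and $\neg(u\wedge v)$.

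Now use the $2n+2$ variables $x_1,\dots,x_n,x'_1,\dots,x'_n,c_0,c_1$. The formula $\Psi(x_p,x'_p,x'_p,x_p)$ forces $x'_p=\neg x_p$. Every clause with at most two literals is then expressed by one more instance of $\Psi$. So every simple $E\subseteq\Omega_n$ translates in polynomial time into a $\Gamma$-formula for
$$\{(x,\neg x,0,1):x\in E\}.$$

Given a moderate prior $P$, let $P'_n(x)$ be proportional to $P_{2n+2}(x,\neg x,0,1)$ for large $n$. Then $P'$ is moderate. An algorithm as in (ii) for $P$ would perform task (a) for $P'$ on simple evidence. By Theorem 4.1, NP would equal RP. QED

## Bibliography.

ASPVALL B., PLASS M.F. and TARJAN R.E. (1979) A linear-time algorithm for testing the truth of certain quantified Boolean formulas. Inform. Process. Lett. 8:121-123.

CAMARA M.K. (2022) Computationally tractable choice. Proc. 23rd ACM Conf. on Economics and Computation.

COOPER G.F. (1990) The computational complexity of probabilistic inference using Bayesian belief networks. Artificial Intelligence 42:393-405.

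DAGUM P. and LUBY M. (1993) Approximating probabilistic inference in Bayesian belief networks is NP-hard. Artificial Intelligence 60:141-153.

DINUR I., KHOT S., KINDLER G., MINZER D. and SAFRA M. (2018) Towards a proof of the 2-to-1 games conjecture? Proc. 50th STOC, 376-389.

JEAVONS P., COHEN D. and GYSSENS M. (1997) Closure properties of constraints. J. ACM 44:527-548.

JERRUM M.R., VALIANT L.G. and VAZIRANI V.V. (1986) Random generation of combinatorial structures from a uniform distribution. Theoret. Comput. Sci. 43:169-188.

KHOT S., MINZER D. and SAFRA M. (2017) On independent sets, 2-to-2 games, and Grassmann graphs. Proc. 49th STOC, 576-589.

KHOT S., MINZER D. and SAFRA M. (2023) Pseudorandom sets in Grassmann graph have near-perfect expansion. Ann. of Math. 198:1-92.

LAGERKVIST V. (2014) Weak bases of Boolean co-clones. Inform. Process. Lett. 114:462-468.

LINDLEY D.V. (1985) Making decisions. Second edition, Wiley, London.

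LINDLEY D.V. (1987) The probability approach to the treatment of uncertainty in artificial intelligence and expert systems. Statistical Science 2:17-24.

LIU Y. (2026) On the complexity of Bayesian signal processing. arXiv:2608.29840.

OPENAI (2026) Hardness of finding large independent sets in three-colorable graphs. Preprint, github.com/openai/math.

ORPONEN P. (1990) Dempster's rule of combination is #P-complete. Artificial Intelligence 44:245-253.

PAPADIMITRIOU C., SCHAPIRA M. and SINGER Y. (2008) On the hardness of being truthful. Proc. 49th FOCS, 250-259.

PARIS J.B. (1994) The uncertain reasoner's companion. Cambridge University Press, Cambridge.

ROTH D. (1996) On the hardness of approximate reasoning. Artificial Intelligence 82:273-302.

SCHAEFER T.J. (1978) The complexity of satisfiability problems. Proc. 10th STOC, 216-226.

SMETS Ph. and KENNES R. (1994) The transferable belief model. Artificial Intelligence 66:191-234.

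SNOW P. (1998) The vulnerability of the transferable belief model to Dutch books. Artificial Intelligence 105:345-354.

SUPPES P. and ZANOTTI M. (1977) On using random relations to generate upper and lower probabilities. Synthese 36:427-440.

SVITKINA Z. and FLEISCHER L. (2011) Submodular approximation: sampling-based algorithms and lower bounds. SIAM J. Comput. 40:1715-1737.
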